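# Borda and Copeland Runoffs Are NP-Complete to Manipulate with Three Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many voters does it take for a same-system runoff to make manipulation hard? We show that for Borda and for Copeland the answer is three. With one manipulator and two other unweighted voters, manipulating either system with a runoff among its tied winners is NP-complete, with or without revoting. For Borda we settle every fixed electorate: the problems are NP-complete if the manipulators form a nonempty strict minority, and are in P otherwise. With one manipulator, the Borda result also holds for unique winners and for repeated runoffs. Two algorithms show where such results end, unless P = NP. For every polynomial-time scoring rule, both problems are in P with two voters. For such rules with boundedly many distinct scores, including Veto and HalfApproval, they are in P for every fixed number of voters.

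## 1 Introduction

When an election ends in a tie, a natural response is to run the same system again on the tied winners. Fitzsimmons, Hemaspaandra, and Hemaspaandra [FHH14] showed that this can make unweighted manipulation hard. They proved NP-completeness for Veto with a coalition, and for HalfApproval with a single manipulator. They also observed that these problems are in P when the number of candidates is fixed.

Their reductions for Veto and HalfApproval store a set system in the electorate, using several voters for each set. This paper asks how far the electorate can be shrunk. Small electorates are a natural place to ask about runoffs, since a jury of three that ranks many entries has few possible scores with which to separate them.

For Veto and HalfApproval, we show that every fixed number of voters gives a problem in P. For Borda and Copeland, however, two nonmanipulators and one manipulator already give NP-completeness. Without a runoff, one voter can manipulate either system in polynomial time against any number of others [BTT89], so the hardness is due to the runoff. With only two voters, Copeland and all polynomial-time scoring rules are easy.

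For Borda we determine the complexity for each fixed number $n$ of nonmanipulators and $k$ of manipulators. If $k=0$ there is nothing to choose, and if $k\ge n$ the manipulators always succeed. Every other case is NP-complete.

The difficulty is that a constant number of rankings must fix the scores of all candidates in two different elections. We cannot adjust scores by adding voters, so we add candidates. The manipulators may be able to bring those candidates into the runoff, and the construction has to ensure that no unintended choice of this kind helps them.

## 2 Related Work

The closest work is [FHH14], whose model we use. It builds on the two-stage rules of Narodytska and Walsh [NW13], who also raised the issue of revoting. From the Veto proof in [FHH14] we take the idea of letting the manipulators select a solution by deciding who ties.

Other treatments of ties also cause hardness for one manipulator. Examples are second-order Copeland [BTT89], specially designed deterministic tie-breaking [OEH11], uniformly random tie-breaking for Copeland [OE11], and tie-breaking by a random vote [AGM+13]. As far as we know, none of those results bounds the number of voters by a constant.

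Classic Borda manipulation is NP-complete for two manipulators [BNW11, DKNW11]. Betzler, Niedermeier, and Woeginger need only three nonmanipulators, and thus five voters in all. Shen, Tang, and Deng [STD20] study a weighted version with four voters. These papers do not consider runoffs. Our use of an exact point count to force candidates into the last places is familiar from this line of work.

Fixed electorates have also been studied for control [CFNT17] and for winner determination [BBG+19]. Kemeny aggregation was recently proved hard for three voters [Pet26, Mad26]. Our systems differ in that their winners are easy to compute. We use the observation of Erdős and Moser [EM64], also exploited in [BBG+19], that two rankings can represent a disjoint union of complete bipartite digraphs.

## 3 Preliminaries

An election has a finite set $C$ of candidates and a list of unweighted, tie-free votes. A *scoring rule* gives, for each number $m$ of candidates, a nonincreasing vector of $m$ integers. A candidate ranked $i$th in a vote receives the $i$th entry, and the candidates with the highest total win. The rule is *polynomial-time* if the vector can be computed in time polynomial in $m$.

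Borda uses $(m-1,\ldots,1,0)$. We number the *places* of a vote from $0$ at the bottom, so place $i$ is worth $i$ Borda points. In Copeland$^\alpha$, a candidate gets one point for each pairwise majority win and $\alpha$ points for each pairwise tie.

For an election system $X$ and fixed $n$ and $k$, we study the following problem.

**Name:** $X$-CUCM-runoff$(n,k)$.

**Given:** A candidate set $C$, the votes of $n$ nonmanipulators, and a candidate $p\in C$.

**Question:** Can $k$ manipulators vote so that the winner set $W$ under $X$ either equals $\{p\}$, or has $p$ as a winner under $X$ when all votes are restricted to $W$?

In $X$-CUCM-revoting$(n,k)$, the manipulators may cast new votes over $W$. We call the members of $W$ *finalists*. For the systems considered here, both problems are in NP.

A list appearing in a vote stands for its members in order, and $\overleftarrow{A}$ is the reverse of the list $A$.

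## 4 Results

We first classify Borda. We then reuse the construction for unique winners and for Copeland, and finish with the two algorithms.

### 4.1 Borda with a Fixed Electorate

**Theorem 4.1.** *Fix $n,k\ge0$. Borda-CUCM-runoff$(n,k)$ and Borda-CUCM-revoting$(n,k)$ are NP-complete if $1\le k<n$, and are in P otherwise.*

If $k=0$, we just evaluate the election. If $k\ge n$, then $n$ manipulators reverse the given votes and any others rank $p$ first. Either everyone ties in both rounds or $p$ wins outright.

From now on let $1\le k<n$ and $s=n-k$. One reduction will serve for both problems. A satisfying assignment will give a manipulation without revoting, and a manipulation with revoting will give a satisfying assignment.

Let $N(d,c)$ be the number of nonmanipulators who rank $d$ above $c$, with $N(c,c)=0$. For a candidate set $W\ni p$ and $c\in W$, put
$$\rho_W(c)=\sum_{d\in W}N(d,c),\qquad e(d,c)=k+N(d,c)-N(d,p).$$
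The *allowance* of $c$ is
$$a_W(c)=k(|W|-1)+\rho_W(c)-\rho_W(p)=N(p,c)+\sum_{d\in W-\{p\}}e(d,c).\tag{1}$$
Let $\pi_W(c)$ be the number of points the manipulators give $c$ in the election on $W$, and let $\omega_W=k(|W|-1)-\pi_W(p)\ge0$. Then
$$\mathit{score}(p)-\mathit{score}(c)=a_W(c)-\pi_W(c)-\omega_W.\tag{2}$$
Also, every $A\subseteq W$ satisfies
$$\sum_{c\in A}\pi_W(c)\ge k\binom{|A|}{2},\tag{3}$$
with equality exactly when $A$ fills the lowest $|A|$ places of every manipulator's vote. We omit the subscript when $W$ consists of all candidates constructed so far.

#### 4.1.1 Building the Runoff

We reduce from satisfiability of formulas in which each clause has three distinct variables, either all negated or all unnegated. This problem is NP-complete because 2-colorability of 3-uniform hypergraphs is [Lov73]: each edge gives one clause of each sign.

Let the formula have $r_0$ clauses, with both signs present, and list the negative clauses first. We insert filler clauses, each on three fresh variables. Between consecutive clauses of the same sign, insert $k+1$ fillers of that sign. Between the last negative and the first positive clause, insert $k+1+r_0$ positive fillers.

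The resulting formula $\varphi$ is satisfiable exactly if the original is. Number its clauses $0,\ldots,r-1$, let the first $\nu$ be the negative ones, and let $x_0,\ldots,x_{v-1}$ be the variables that occur. Each variable occurs at most $r_0$ times. If clauses $j<j'$ share a variable, then
$$j'-j\ge k+2,\quad\text{and}\quad j'-j\ge k+2+r_0\ \text{ if their signs differ.}\tag{4}$$

The *core election* has $p$ and the following candidates.

- **Occurrences.** Clause $j$ has a set $G_j=\{g_{j,0},g_{j,1},g_{j,2}\}$, with one candidate for each literal. Let $L$ list all these candidates in lexicographic order of their indices. Let $K_i^-$ and $K_i^+$ be the sublists of negative and positive occurrences of $x_i$. Put $K_i=(K_i^->K_i^+)$ and $K_i'=(\overleftarrow{K_i^-}>\overleftarrow{K_i^+})$. Two occurrences *conflict* if they have the same variable and opposite signs.
- **Anchors.** These form a set $Q$ of size $\Lambda=2rv-1$. We call $Q,G_0,\ldots,G_{r-1}$, in this order, the *blocks*, and write $F$ for their union.
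- **Helpers.** These form lists $H_1$ of length $srv$ and $H_2$ of length $s\Lambda$. Put $H=H_1\cup H_2$.
- **Escorts.** These form a list $Z=(z_1,\ldots,z_\zeta)$, where $\zeta=k(|F|+|H|)+1$.

Fix $n+k$ orders of $Q$ in which all anchors have the same Borda score. If $n+k$ is even, use pairs of opposite orders. If it is odd, use such pairs together with the following standard triple. Writing $\Lambda=2\eta+1$, give anchor $i\in\{0,\ldots,2\eta\}$ the places
$$i,\qquad (i+\eta)\bmod\Lambda,\qquad 3\eta-i-((i+\eta)\bmod\Lambda).$$
The last expression runs through the even places for $i\le\eta$ and the odd places for $i>\eta$.

The nonmanipulators use the first $n$ of these orders within $Q$. The other $k$ are *reserved* for the manipulators, and $\mu(q)$ denotes the points they give to $q$. Since each anchor has total score $(n+k)(\Lambda-1)/2$,
$$\rho_Q(q)=\mu(q)+\frac{s(\Lambda-1)}2,\qquad \sum_{q\in Q}\mu(q)=k\binom\Lambda2,\tag{5}$$
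where $\rho_Q(q)=\sum_{d\in Q}N(d,q)$.

The nonmanipulators vote as follows. The third row stands for $k-1$ votes and the fourth for $s-1$ votes, so both are absent when there are three voters.
$$
\begin{array}{ll}
\text{vote }1: & [\,K_0>\cdots>K_{v-1}\,]>Q>p>Z>\overleftarrow{H_2}\\
\text{vote }2: & Q>[\,K'_{v-1}>\cdots>K'_0\,]>Z>p>\overleftarrow{H_1}\\
\text{votes }3,\ldots,k+1: & Q>L>H_1>H_2>Z>p\\
\text{votes }k+2,\ldots,n: & \overleftarrow{L}>Q>p>Z>H_1>H_2
\end{array}
$$
Interleave $H_1$, in order, with the bracketed part of vote 1 so that an occurrence of $x_i$ in clause $j$ has exactly $s(ri+j+1)$ helpers above it. Interleave $H_2$, in order, with the bracketed part of vote 2 so that each occurrence of $x_i$ has exactly $s(\Lambda-ri)$ helpers above it. This is possible because these numbers are nondecreasing along their votes and lie between $1$ and the length of the helper list.

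That completes the core election. For $c\in F$ we have $N(p,c)=0$ and the following facts.

**(F1)** If $d\in F$, then $e(d,c)=N(d,c)-s$. So $e(c,c)=-s$, and $e(d,c)+e(c,d)=k-s$ for $d\ne c$.

**(F2)** If $d$ is in a later block than $c$, then $e(d,c)=-1$ if they conflict and $e(d,c)=0$ otherwise. Indeed, $d$ is above $c$ in all $s-1$ votes of the fourth row and in none of the third. It is above $c$ in exactly one of votes 1 and 2, or in neither if they conflict.

**(F3)** Each helper and each escort is above $p$ in exactly $k$ votes. So $e(z,c)=0$ for $z\in Z$, and $e(h,c)=N(h,c)\in\{0,1\}$ for $h\in H$. The sum $b(c)=\sum_{h\in H}e(h,c)$ equals $s(\Lambda+1)/2$ on $Q$ and $s(\Lambda+j+1)$ on $G_j$.

For $c\in W\cap F$, define
$$\beta_W(c)=b(c)+\sum_{d\in W\cap F}e(d,c).$$
This equals $a_W(c)$ if $W$ consists of core candidates and contains $p$ and all helpers.

**Lemma 4.2.** *Let $c_j\in G_j$, for $0\le j<r$, be pairwise nonconflicting, and let $W^*=\{p,c_0,\ldots,c_{r-1}\}\cup Q\cup H\cup Z$. Suppose the manipulators vote*
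$$p>\overleftarrow Z>H>c_{r-1}>\cdots>c_0>Q,$$
*with any order on $H$ and the reserved orders on $Q$. Then in the Borda election on $W^*$, $p$ ties with all of $W^*\cap F$ and outscores all of $H\cup Z$.*

**Proof.** By (F1)–(F3) and (5),
$$\beta_{W^*}(c_j)=s(\Lambda+j+1)+(k-s)(\Lambda+j)-s=k(\Lambda+j),$$
$$\beta_{W^*}(q)=s(\Lambda+1)/2+\rho_Q(q)-s\Lambda=\mu(q).$$
These are exactly the points that the manipulators give to $c_j$ and $q$, so both tie with $p$.

The set $Z\cup\{p\}$ is consecutive in every vote. The lead of $p$ over $z_i$ is $-k(\zeta+1-i)+si+k(\zeta+1-i)=si>0$. A helper is above this set in $k$ votes and below it in the other $n$. So the lead of $p$ over a helper is at least $n\zeta-k(\zeta+|F|+|H|)>0$. ∎

**Lemma 4.3.** *Suppose $W\supseteq Q$ has the following properties.*

1. *$\sum_{c\in A}\beta_W(c)\ge k\binom{|A|}2$ for every $A\subseteq W\cap F$.*
2. *For each $j<r$, if $W$ has exactly one member in each of $G_0,\ldots,G_{j-1}$, then $W$ meets $G_j$.*

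*Then $\varphi$ is satisfiable.*

**Proof.** Let $A_j=W\cap(Q\cup G_0\cup\cdots\cup G_j)$. Let $\chi_j$ count the conflicts between $A_j$ and the rest of $W\cap F$. By (F1) and (F2),
$$\sum_{c\in A_j}\beta_W(c)=\sum_{c\in A_j}b(c)-s|A_j|+(k-s)\binom{|A_j|}2-\chi_j.$$
So property 1 gives
$$\sum_{c\in A_j}b(c)\ge s(1+2+\cdots+|A_j|)+\chi_j.\tag{6}$$

Suppose $W$ has exactly one member in each of $G_0,\ldots,G_{j-1}$. These members and $Q$ contribute $s(1+\cdots+(\Lambda+j))$ to the left side of (6). Each member of $W\cap G_j$ contributes $s(\Lambda+j+1)$. So (6) fails if there are two or more such members. By property 2 there is exactly one, and then (6) forces $\chi_j=0$.

By induction, $W$ selects one literal from each clause, and $\chi_{\nu-1}=0$. The selected literals are therefore consistent. ∎

#### 4.1.2 Building the Initial Round

We want the initial-round allowances on $F$ to be
$$t(q)=\mu(q),\qquad t(g_{j,l})=k(\Lambda+3j)+\tau_l,$$
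where $(\tau_0,\tau_1,\tau_2)$ is $(2,2,2)$ if $k=1$ and $(k+1,k+1,k)$ if $k\ge2$.

With these values, the manipulators can single out any member of a clause. That is, for each $l$ there are $k$ orders of three candidates that give candidate $l$ exactly $\tau_l$ points and give each other candidate $l'$ fewer than $\tau_{l'}$. For $k=1$, rank $l$ first. For $k\ge2$, use the totals $(k+1,k,k-1)$, $(k,k+1,k-1)$, and $(k,k,k)$. Up to symmetry, these arise by adding pairs of opposite orders to $(2,1,0)$, to $(2,0,1)+(1,2,0)$, to the empty profile, or to three cyclic shifts.

We add candidates in three steps.

**Step 1: Pads.** In the core election, let $u(c)=t(c)-\rho(c)$ for $c\in F$. By (5), $u$ is constant on $Q$, since $Q$ is consecutive in each vote.

We claim that $u$ is nondecreasing along each $K_i$. Let $c=g_{j,l}$ be followed in $K_i$ by $c'=g_{j',l'}$, and put $\Delta=3(j'-j)+l'-l$. Then
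$$\rho(c')-\rho(c)=1+s(j'-j)+y+(k-s)\Delta,$$
where $y$ is the contribution of vote 2. We have $y=-1$ if the signs agree, and $y\le r_0-1$ otherwise. Since $-k\le\tau_l-kl\le k+1$, we have $t(c')-t(c)\ge k\Delta-(2k+1)$. Hence
$$u(c')-u(c)\ge s\bigl(2(j'-j)-2\bigr)-(2k+1)-(1+y),$$
which is positive by (4).

Put $u_0=\min u$, $M=\max u-u_0$, and $K_v=Q$. Insert a set $R_1$ of *pads* into vote 1, directly above members of $F$, so that each $c\in K_i$ has $Mi+u(c)-u_0$ pads above it. Likewise insert $R_2$ into vote 2 so that each $c\in K_i$ has $M(v-i)$ pads above it. Both counts are nondecreasing along their votes.

In each of votes $1,\ldots,k+1$, put the pads not yet present directly after the last member of $F$. In the remaining votes, put all pads last. Write $R=R_1\cup R_2$.

Each pad $d$ has $e(d,c)=N(d,c)-1\le0$ for $c\in F$. Moreover, $\rho-t$ is now constant on $F$, and hence so is $a-t$. An anchor $q$ had allowance $\mu(q)$ in the core election, and $e(d,q)$ is $0$ on $R_1$ and $-1$ on $R_2$. Thus
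$$a(c)=t(c)-|R_2|\qquad(c\in F).\tag{7}$$

**Step 2: Sinks.** A *sink* is a candidate that every nonmanipulator ranks below $p$. Let $O=H\cup Z$, and let $\delta(o)=\rho(p)-\rho(o)$ for $o\in O$.

Treat the members of $Z\cup H_2$ from top to bottom in vote 1, and then those of $H_1$ from top to bottom in vote 2. For each such $o$, insert sinks directly above $o$ in that vote and last in all other votes. Stop when $\delta(o)$ is a multiple of $k$ that differs from all previously fixed values. Each insertion lowers $\delta(o)$ by one and leaves those values alone, so at most $k|O|$ insertions are needed for $o$.

Let $m_0$ be the number of candidates at this point. Any two values of $\rho$ now differ by less than $nm_0$.

**Step 3: Spacers.** Put $\Gamma=3knm_0$ and $\sigma=2\Gamma+m_0$. Take lists $D'$ and $D''$ of *spacers*, with
$$|D'|=\Gamma,\qquad |D''|=k\sigma-|R_2|-\Gamma\ge\Gamma,$$
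and let $D=(D'>D'')$. In votes $1,\ldots,k+1$, insert $D'$ directly after the last member of $F$, and $D''$ directly above $p$. Append $D$ to the other votes. Finally, append sinks to all votes until there are $\sigma$ sinks in total.

For $c\in F$, each spacer has $e(d,c)=-1$ and each sink has $e(d,c)=k$. So (7) gives $a=t$ on $F$. The construction takes polynomial time.

**Proof of Theorem 4.1.** Suppose $\varphi$ is satisfiable, and choose a true literal $c_j$ in each clause. We need two estimates.

First, Step 3 raises $\delta$ by $k|D''|$ on $Z$ and by $\Gamma+k|D''|$ on $H$. So the final values of $\delta$ are distinct positive multiples of $k$, and those on $Z$ are smaller than those on $H$. Also $\delta(z_1)>\cdots>\delta(z_\zeta)$, since all nonmanipulators order $Z$ alike.

Second, each $x\in O\cup R$ is below $D'$ in vote 1 or vote 2, whereas Step 3 inserts nobody above a member of $F$. Comparing $x$ with any member of $F$ gives
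$$a(x)\ge\Gamma-nm_0\ge k(k+1)m_0.\tag{8}$$

The manipulators vote as follows, and differ only within $F$.

- They rank $p$ first.
- They end with $G_{r-1}>\cdots>G_0>Q$. They use the reserved orders on $Q$ and single out $c_j$ in $G_j$.
- They put each $o\in O$ in place $a(o)/k$, which is $\delta(o)/k$ places below $p$. By (8), none of these is among the lowest $(k+1)m_0$ places.
- They fill the free places from the bottom up with the first $km_0$ spacers, then the pads, then the remaining spacers, and then the sinks. Spacers are taken in the order of $D$.

By (2), all of $O$ ties with $p$, as do the anchors and the $c_j$. The rest of $F$ scores less, and so do the sinks. The pads lie in the lowest $(k+1)m_0$ places, so by (8) they score less too.

Now let $d_i$ be the $i$th spacer, and let $g=g_{r-1,0}$, so that $a(g)=k(|F|-2)+1$. Every nonmanipulator ranks $d_i$ at least $i$ places below $g$. In vote 1, the $\Lambda\ge k$ anchors also lie between them. So
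$$a(d_i)\ge a(g)+ni+k>k(|F|-1+i)+i.$$
If $i\le km_0$, the manipulators give $d_i$ exactly $k(|F|-1+i)$ points. Otherwise they give it at most $km_0<i$ points more than that. In both cases $d_i$ scores less than $p$.

The finalists are therefore exactly $W^*$, and the restricted votes have the form required by Lemma 4.2. So $p$ wins without revoting.

For the converse, suppose $p$ wins, possibly with revoting, and let $W$ be the set of finalists. In the initial round, $\pi(c)+\omega\le t(c)$ for all $c\in F$. Sum this over $Q$ and apply (3) and (5). It follows that $\omega=0$, that $Q\subseteq W$, and that $Q$ fills the lowest places of every manipulator's vote. In particular, all manipulators rank $p$ first, so no sink is a finalist.

Suppose the blocks before $G_j$ fill the lowest $\Lambda+3j$ places of every manipulator's vote. Put $y_l=\pi(g_{j,l})-k(\Lambda+3j)$. Then $y_l\le\tau_l$, with equality exactly for finalists.

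- If $k=1$, the $y_l$ must be $0,1,2$ in some order. So $G_j$ has exactly one finalist and fills the next three places.
- If $k\ge2$ and $G_j$ has $f$ finalists, then $3k\le y_0+y_1+y_2\le3k-1+f$. So $f\ge1$, and if $f=1$ then $G_j$ fills the next three places of every manipulator's vote.

By induction, property 2 of Lemma 4.3 holds.

Pads, spacers, and escorts contribute at most $0$ to the allowance of any $c\in W\cap F$, and the helpers contribute at most $b(c)$. As $W$ has no sinks, $a_W(c)\le\beta_W(c)$. Since $p$ wins the runoff, (2) and (3) give property 1, whatever votes are cast in that round. So $\varphi$ is satisfiable. ∎

### 4.2 Unique Winners and Repeated Runoffs

In the above proof the runoff itself ends in a tie. With one manipulator this can be avoided.

**Theorem 4.4.** *Fix $n\ge2$ and $k=1$. For Borda, it is NP-hard to distinguish the following cases.*

1. *Without revoting, the manipulator can make $p$ the unique winner of the runoff.*
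2. *Even with revoting, $p$ is always eliminated in the initial round or in the runoff.*

So manipulation remains NP-hard if the runoff is followed by further runoffs, or by any other way of choosing among its winners.

**Proof.** Take two variable-disjoint copies of the input formula. Let $\nu$ be the number of negative clauses there will be once fillers are inserted. This number does not depend on the positive clauses. Replace each positive clause by $3\nu$ copies of itself, and then apply the above construction with two changes. Add one extra helper to $H_1$, at the top of vote 1, and one extra spacer to $D''$.

The two additions cancel in the initial-round allowances on $F$, and the analysis of that round is unchanged. In the runoff, $b$ has increased by one throughout $F$. So if the formula is satisfiable, the proof of Lemma 4.2 makes $p$ the unique winner.

Suppose it is unsatisfiable and $p$ is a finalist. As shown above for $k=1$, the finalists include $Q$, exactly one $c_j$ from each $G_j$, and no sink. Make the variables of the negative finalists false and all others true. This satisfies every negative clause, so it falsifies a positive clause in each of the two disjoint formulas.

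Among the $3\nu$ finalists from the copies of such a clause, at least $\nu$ share a variable. Hence each of the two formulas has a negative finalist $c_j$ with at least $\nu$ conflicts. Since $j<\nu$,
$$a_W(c_j)\le\beta_W(c_j)\le\Lambda+j+1-\nu\le\Lambda.$$
Also $a_W(q)\le\mu(q)+1\le\Lambda$ for each anchor $q$. For $p$ to win the runoff, these $\Lambda+2$ candidates would have to fit into places $0,\ldots,\Lambda$, which is impossible. ∎

### 4.3 Copeland

**Theorem 4.5.** *For each rational $\alpha\in[0,1]$ and each even $n\ge2$, Copeland$^\alpha$-CUCM-runoff$(n,1)$ and Copeland$^\alpha$-CUCM-revoting$(n,1)$ are NP-complete.*

**Proof.** Pairs of opposite votes affect neither round, so it suffices to treat $n=2$. There are no pairwise ties, so $\alpha$ is irrelevant. Say that $c$ *dominates* $d$ if both nonmanipulators rank $c$ above $d$. If neither dominates the other, they are *incomparable*, and the manipulator decides their contest.

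Start from the election at the end of Step 1, with $k=s=1$, and now let $m_0$ be its number of candidates. Insert spacers in the positions given in Step 3, with $|D'|=3m_0^2$ and $|D''|=m_0$. Add a list $U$ of $|D|+|R_2|$ candidates at the top of vote 1, and add $\overleftarrow U$ at the bottom of vote 2. The only further candidates will be sinks, specified below.

Let $h_1$ be the first member of $H_1$. The set $U\cup\{h_1\}$ is consecutive in both votes, and the sinks will not split it. Its members are pairwise incomparable. Of any two of them, the one the manipulator ranks higher beats the other and everyone the other beats. So only the highest can be a finalist.

For $c\in W\cap F$, let $\hat a_W(c)$ be the last sum in (1) with the sinks omitted. Let $\hat\pi_W(c)$ count the members of $W$ that either dominate $c$, or are incomparable with $c$ and ranked below it by the manipulator. Let $\hat\omega_W$ count those that are incomparable with $p$ and ranked above it by the manipulator. The Copeland scores on $W$ are
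$$\mathit{score}(c)=\hat\pi_W(c)+\sum_{d\in W-\{p\}}(1-N(d,c)),$$
$$\mathit{score}(p)=|\{d\in W-\{p\}:N(d,p)\le1\}|-\hat\omega_W.$$
Subtracting term by term gives
$$\mathit{score}(p)-\mathit{score}(c)=\hat a_W(c)-\hat\pi_W(c)-\hat\omega_W.\tag{9}$$
For $A\subseteq W\cap F$, the sum $\sum_{c\in A}\hat\pi_W(c)$ counts each pair within $A$ exactly once, so it is at least $\binom{|A|}2$. Each $d\in U\cup\{h_1\}$ has $e(d,c)=1$ for all $c\in F$. So (7) gives $\hat a=t$ on $F$.

To specify the sinks, consider the manipulator's vote
$$p>\overleftarrow Z>H_1>H_2>U>(D-D_0)>R>D_0>G_{r-1}>\cdots>G_0>Q,\tag{10}$$
where $D_0$ consists of the first $m_0$ spacers and $Q$ has its reserved order. Let $\ell(x)$ be the number of contests that $x$ loses. For $x\notin F$, this does not depend on the orders within the $G_j$. We have
$$\ell(p)=|F|+|R|+|D|<|D|+m_0.$$

Every pad and every spacer loses to all of $U$, and $|U|\ge|D|$. In addition, members of $D_0$ lose to $F\cup R\cup H$, the other spacers lose to $D_0$, and the pads lose to $D'-D_0$. So they all lose more often than $p$.

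An escort $z$ loses to $D'$ and beats $D''\cup U$, so $0<\ell(p)-\ell(z)<2m_0$. A helper $h$ beats $D\cup U$, so $\ell(h)<m_0$.

For $o\in Z\cup H_2$, a *sink for $o$* goes directly above $o$ in vote 1 and in (10), and last in vote 2. For $o\in H_1$, exchange the roles of votes 1 and 2. Within $O$, a sink for an escort beats exactly that escort and all of $H_2$, and a sink for a helper beats only that helper. No sink beats $p$ or any member of $F\cup R\cup D$.

Add sinks for each escort $z$ until $\ell(z)=\ell(p)$. This takes fewer than $2m_0^2$ sinks, so every helper still has $\ell(h)<3m_0^2<\ell(p)$. Then add sinks for each helper $h$ until $\ell(h)=\ell(p)$. That completes the construction.

Suppose $\varphi$ is satisfiable. The manipulator votes (10), with a true literal $c_j$ on top of each $G_j$. No two anchors are ordered alike by all three votes, since their Borda scores are equal. Together with (F2), this shows that $\hat\pi(c)$ is the place of $c$ for each $c\in F$. So by (9), the anchors and the $c_j$ tie with $p$, and the rest of $F$ scores less.

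If all three votes rank one candidate above another, the first has the higher Copeland score. So the sinks score less than $p$. The members of $U$ score less than $h_1$. Thus the finalists are exactly $W^*$. Since they tie, every contest between two of them is decided two to one. So in the runoff, each Borda score is the Copeland score plus $|W^*|-1$. By Lemma 4.2, $p$ wins without revoting.

For the converse, suppose $p$ wins, possibly with revoting, and let $W$ be the set of finalists. Summing (9) over $Q$ in the initial round shows that $\hat\omega=0$ and $Q\subseteq W$. It also shows that the sum of $\hat\pi$ over $Q$ counts only pairs within $Q$. Occurrences are incomparable with anchors, so the manipulator ranks all occurrences above $Q$.

Suppose she ranks all of $G_j$ above all earlier blocks, and let $g$ be the highest member of $G_j$. It dominates no member of its own or an earlier block, so $\hat\pi(g)\ge\Lambda+3j+2=t(g)$. Hence $g$ is a finalist, and no further candidate incomparable with $g$ is ranked below it. By (4), all of $G_{j+1}$ is incomparable with $g$, and so lies above it. By induction, $W$ meets every $G_j$.

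At most one member of $U\cup\{h_1\}$ is in $W$, so $\hat a_W\le\beta_W$ on $W\cap F$. Applying (9) in the runoff gives property 1 of Lemma 4.3. So $\varphi$ is satisfiable. ∎

Against one nonmanipulator, a Copeland manipulator always succeeds by reversing the other vote.

### 4.4 Where Hardness Ends

Could another scoring rule be hard with only two voters? Unless P = NP, it cannot.

**Theorem 4.6.** *For every polynomial-time scoring rule $X$, if $n+k\le2$ then $X$-CUCM-runoff$(n,k)$ and $X$-CUCM-revoting$(n,k)$ are in P.*

**Proof.** Only $n=k=1$ is nontrivial. In a successful manipulation, move $p$ to the top of the initial vote. Either $p$ becomes the unique winner, or no initial score changes and $p$ does at least as well in the runoff. So we may rank $p$ first, which fixes its initial score $T$.

Group the other candidates by the points they get from the nonmanipulator, obtaining $B_1,\ldots,B_g$ in decreasing order of points. Let $\theta_i$ be $T$ minus the points of a member of $B_i$. Among the manipulator's remaining places, let $x_i$ be worth exactly $\theta_i$ and let $y_i$ be worth less.

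Given sets $W_i\subseteq B_i$, the manipulator can make $\{p\}\cup\bigcup_iW_i$ the winner set if and only if, for all $i$,
$$|W_i|\le x_i\quad\text{and}\quad |B_1|+\cdots+|B_i|-|W_i|\le y_i.\tag{11}$$
These conditions are necessary because groups before $B_i$ can use only places worth less than $\theta_i$. For the same reason, placing the groups in order shows that they suffice. Every such vote restricts to $p>W_g>\cdots>W_1$, and the order within each $W_i$ is free.

Try each value for the number $w$ of finalists and for the position of $p$ in the nonmanipulator's restricted vote. This fixes $p$'s runoff score. The numbers $f=|W_1|+\cdots+|W_{i-1}|$ and $|W_i|$ then determine the places of $W_i$ in both restricted votes. From these two numbers we can test three things:

- whether (11) holds for $i$;
- whether $B_i$ has enough members on each side of $p$ in the nonmanipulator's vote;
- whether $W_i$ can be ordered so that no member outscores $p$ in the runoff.

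For the last test, pair its best places in one vote with its worst in the other. Dynamic programming over $(i,f)$ now decides whether the total $w-1$ can be reached. With revoting, apply the last test once to all $w-1$ rivals instead of to each group. ∎

Finally, unless P = NP, the Veto and HalfApproval theorems of [FHH14] cannot be strengthened to any fixed electorate. The proof counts how often each score is used, as Hemaspaandra and Schnoor [HS16] do for one round.

**Theorem 4.7.** *Let $X$ be a polynomial-time scoring rule with at most $\lambda$ distinct entries in each vector, for a constant $\lambda$. For all fixed $n$ and $k$, $X$-CUCM-runoff$(n,k)$ and $X$-CUCM-revoting$(n,k)$ are in P.*

**Proof.** Call a maximal run of equal entries a *tier*. Try all of the polynomially many choices of the following:

- the number of finalists, and $p$'s scores $T$ and $T'$ in the two rounds;
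- for each nonmanipulator, a division of her vote into consecutive segments, the $i$th of which is to contain the finalists in her $i$th runoff tier;
- if there is no revoting, for each manipulator a chain in $\{1,\ldots,\lambda\}^2$ under the coordinatewise order.

Label each candidate with an initial tier for each manipulator. If this gives it score exactly $T$, it is a finalist, and we also label it with a runoff tier for each manipulator. Its labels determine its scores. We require these scores to be at most $T$ and $T'$ respectively, with equality for $p$. Without revoting, we also require each finalist's pairs of tiers to lie on the chosen chains.

The remaining requirements are that each manipulator's tiers receive the right numbers of candidates in each round, and that each segment contains the right number of finalists. They involve at most $2\lambda(n+k)$ counters, each bounded by $|C|$. So dynamic programming over the candidates finds a valid labeling in polynomial time if one exists.

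Every successful manipulation gives a valid labeling for some choice above. Conversely, sorting by tiers turns a valid labeling into successful votes. Without revoting, sort by initial tier and then by runoff tier. The chain condition ensures that this one vote realizes the labels of both rounds. ∎

## 5 Conclusions and Open Problems

A same-system runoff makes Borda and Copeland NP-complete to manipulate with three voters, and unless P = NP that number cannot be lowered. For Borda, every fixed electorate in which the manipulators are a nonempty strict minority is hard. These are worst-case results, and our elections have many candidates and large exact ties.

We have not determined whether Theorem 4.4 extends to every fixed minority of two or more manipulators. Nor have we classified Copeland for all fixed $n$ and $k$. It would also be interesting to know which scoring rules with unboundedly many distinct scores are hard with three voters.

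## References

[AGM+13] H. Aziz, S. Gaspers, N. Mattei, N. Narodytska, and T. Walsh. Ties matter: Complexity of manipulation when tie-breaking with a random vote. *AAAI*, 2013.

[BBG+19] G. Bachmeier, F. Brandt, C. Geist, P. Harrenstein, K. Kardel, D. Peters, and H. Seedig. $k$-Majority digraphs and the hardness of voting with a constant number of voters. *Journal of Computer and System Sciences*, 2019.

[BNW11] N. Betzler, R. Niedermeier, and G. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. *IJCAI*, 2011.

[BTT89] J. Bartholdi, C. Tovey, and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare*, 6(3):227–241, 1989.

[CFNT17] J. Chen, P. Faliszewski, R. Niedermeier, and N. Talmon. Elections with few voters: Candidate control can be easy. *Journal of Artificial Intelligence Research*, 2017.

[DKNW11] J. Davies, G. Katsirelos, N. Narodytska, and T. Walsh. Complexity of and algorithms for Borda manipulation. *AAAI*, 2011.

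[EM64] P. Erdős and L. Moser. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

[FHH14] Z. Fitzsimmons, E. Hemaspaandra, and L. Hemaspaandra. Manipulation complexity of same-system runoff elections. arXiv:1301.6118, version of June 2014.

[HS16] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

[Lov73] L. Lovász. Coverings and colorings of hypergraphs. *4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

[Mad26] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[NW13] N. Narodytska and T. Walsh. Manipulating two stage voting rules. *AAMAS*, 2013.

[OE11] S. Obraztsova and E. Elkind. On the complexity of voting manipulation under randomized tie-breaking. *IJCAI*, 2011.

[OEH11] S. Obraztsova, E. Elkind, and N. Hazon. Ties matter: Complexity of voting manipulation revisited. *AAMAS*, 2011.

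[Pet26] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[STD20] Y. Shen, P. Tang, and Y. Deng. New complexity results on coalitional manipulation of Borda. arXiv:2010.03372, 2020.
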